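# A CLAMPED THREE-LAYERED PLATE TOUCHES ALMOST EVERY ROUGH OBSTACLE AT FINITELY MANY POINTS

Claude

*Autonomous unpublished manuscript*

The reaction of a rigid obstacle on a clamped orthotropic three-layered Kirchhoff plate is a non-negative measure. We describe this measure for typical data with less than two derivatives. For a fixed load and thickness, and for almost every obstacle of class $C^s$, $s<2$ (in the sense of prevalence), the contact set is finite and the reaction is a sum of point forces. The same holds almost surely for a fixed obstacle under an arbitrarily small random change of the thickness, and for Gaussian self-affine obstacles with roughness exponent $0<\alpha<2$. The bound $s<2$ is sharp. In the Gaussian case, if the remaining profile is smoother than the roughness, we find the asymptotic laws for the number of interior contacts, the mean gap and the mean square stress under a pressure of intensity $P\to\infty$. The number of contacts grows like $P^{2/(4-\alpha)}$. For $\alpha<1$, a Lipschitz mean profile and strictly feasible stress bounds, weight minimization converges to a deterministic convex problem.

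Key words: three-layered plate, unilateral contact, rough obstacle, point forces, optimal thickness

## 1. Introduction

A plate lying on a rigid support is loaded by it in a way that is not known in advance. The stresses depend strongly on whether the reaction is spread over an area, over curves or over isolated points.

Lovíšek (2002) studied the thickness design of a three-layered plate above an obstacle, with the weight or the total reaction as the cost (see also Khludnev and Sokolowski, 1997; Bock and Lovíšek, 2001). In his model the middle surface is constrained by a continuous profile plus a multiple of the thickness, which is only Lipschitz continuous. At this level of regularity the reaction is known merely to be a Radon measure.

The structure theory of the plate obstacle problem (Frehse, 1971; Caffarelli and Friedman, 1979; Aleksanyan, 2019) concerns obstacles of bounded curvature, which exert no point forces. Rough surfaces have been treated by approximate theories and by computation, mainly for elastic half-spaces (Greenwood and Williamson, 1966; Persson, 2001; Hyun et al., 2004) and for adhering plates (Carbone et al., 2004). We know of no theorem describing the contact set of a plate on such a surface.

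We show that below two derivatives the contact set is typically finite, and that each of its points carries a positive force. For a fixed load, this is proved for almost every obstacle in $C^s$, $s<2$, for random perturbations of the thickness above any fixed obstacle, and for Gaussian self-affine obstacles (Theorems 1 and 2, Corollary 1).

Next we press a plate with face thickness $e(x)$, by a positive pressure $Pp(x)$, onto a Gaussian surface of amplitude $\sigma(x)$ and exponent $\alpha\in(0,2)$. The non-random part of the constraint is assumed to be of class $C^s$ with $s>\alpha$. As $P\to\infty$, the number of contacts in an interior region $G$ is asymptotic to
$$c_1\int_G\Big(\frac{Pp}{e\sigma}\Big)^{2/(4-\alpha)}dx$$
where $c_1$ depends only on $\alpha$ and on the elastic constants. Similar laws hold for the gap and for the stresses (Theorem 3). For $\alpha<1$ and a Lipschitz mean profile, the stress law is uniform over all admissible designs and gives the limit of the weight minimization problem (Theorem 4). We do not compute the constants or treat $\alpha=2$, and the exceptional null sets may depend on the load.

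The proof of finiteness rests on one observation. Let two contact points be very close, and raise the obstacle under one of them. To keep both contacts the plate has to tilt sharply, so the local force grows rapidly. Since the total force is bounded, this can last only for a very short range of heights. We make this quantitative by an integration by parts at each length scale.

That step is modelled on the identity of Stein (1981), which Meyer and Woodroofe (2000) used to count degrees of freedom in constrained regression. Typically finite supports are also known in ergodic optimization (Contreras, 2016; Bochi and Zhang, 2016, who use random series as we do). The limit problem of Section 4 has a one-dimensional predecessor, a beam on integrated Brownian motion (Groeneboom et al., 2001).

## 2. Basic relations

Let $\Omega\subset\mathbb R^2$ be a bounded smooth domain, and let $V=H_0^2(\Omega)\subset C(\overline\Omega)$ have the norm $\|v\|=\|\nabla^2v\|_{L_2(\Omega)}$. We write $B_R(x)$ for open discs, $B_R=B_R(0)$, and $C^s$ for the Hölder classes. The letters $c,C$ denote positive constants that may change from line to line.

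We use the model of Lovíšek (2002). The core has thickness $H_0$, each face has thickness $e$, and $h_0=H_0+e$ is constant. The bending form is
$$a(e,u,v)=\int_\Omega e\,D\nabla^2u:\nabla^2v\,dx \tag{2.1}$$
$$D\kappa:\kappa=\tfrac12h_0^2\big(E_{11}\kappa_{11}^2+2E_{12}\kappa_{11}\kappa_{22}+E_{22}\kappa_{22}^2+4G_{12}\kappa_{12}^2\big)$$
We use only that $D$ is constant, symmetric and positive definite. Given $0<e_{\min}<e_{\max}$ and $C_1,C_2>0$, the set of designs is
$$U_{ad}=\{e\in C^{0,1}(\overline\Omega):\ e_{\min}\le e\le e_{\max},\ |\partial_1e|\le C_1,\ |\partial_2e|\le C_2\}$$

The lower surface of the plate is at the distance $e+H_0/2=(e+h_0)/2$ from the middle surface. We absorb $h_0/2$ into the obstacle $S\in C(\overline\Omega)$, so the deflection is bounded below by
$$\psi=S+e/2$$
We always assume

(H0) $\qquad S+e_{\max}/2<0$ on $\partial\Omega$.

The load, including the weight of the plate, is $f+\omega e$ with $f\in V^*$ and $\omega\in\mathbb R$. Call a pair $(\psi,e)$ of continuous functions *admissible* if $\psi<0$ on $\partial\Omega$ and $e_{\min}\le e\le e_{\max}$. For such a pair the **state problem**
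$$u\in V,\quad u\ge\psi,\qquad a(e,u,v-u)\ge\langle f+\omega e,v-u\rangle\quad\forall v\in V,\ v\ge\psi \tag{2.2}$$
has a unique solution. The *gap* is $w=u-\psi$, and the *contact set* $Z=\{w=0\}$ is a compact subset of $\Omega$. The *reaction*, defined by
$$\langle\mu,v\rangle=a(e,u,v)-\langle f+\omega e,v\rangle\qquad v\in V \tag{2.3}$$
is a non-negative measure carried by $Z$. Hence, for two solutions with any data and any continuous $\chi\ge0$,
$$\langle\mu-\mu',\chi(w-w')\rangle\le0 \tag{2.4}$$

If $v_0\in V$, $v_0\ge\psi$, and $K\subset\Omega$ is compact, then (2.2) and (2.3) give
$$\|u\|+\mu(K)\le C(K,f)\,(1+\|v_0\|) \tag{2.5}$$
Under uniformly small changes of $(\psi,e)$ the deflections therefore remain equicontinuous, $Z$ stays in a fixed compact set, and $\mu(\Omega)$ stays bounded. Then (2.4) with $\chi=1$ shows that $u\in V$ depends continuously on $(\psi,e)\in C(\overline\Omega)^2$. This gives the measurability of the quantities considered below.

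**Definition 1.** The plate is in *point contact* if $Z$ is finite (possibly empty) and $\mu(\{x\})>0$ for every $x\in Z$.

We need three standard inequalities. The first is
$$|v(x)-v(y)|^2\le C\|\nabla^2v\|_{L_2(G)}^2\,|x-y|^2\log\Big(2+\frac R{|x-y|}\Big)\qquad x,y\in G \tag{2.6}$$
It holds for $v\in V$ with $G=\Omega$, $R=1$. It also holds for $v\in H^2(G)$, $G=B_{9R}$, if $v$ has a zero in each of three discs $B_R(y_i)$, where the $y_i$ are the vertices of an equilateral triangle inscribed in $\partial B_{8R}$. Indeed, scale to $R=1$. In both cases $\nabla^2v$ controls the norm of an extension of $v$ in $H^2(\mathbb R^2)$. The claim follows from the Fourier inversion formula and
$$\int\min(1,t^2|\zeta|^2)(1+|\zeta|^2)^{-2}d\zeta\le Ct^2\log(2+1/t)$$

The second is the Gagliardo–Nirenberg inequality on $B_R$:
$$\|z\|_{L_2}^2\le C\|\nabla^2z\|_{L_2}^{2/3}\|z\|_{L_1}^{4/3}+CR^{-2}\|z\|_{L_1}^2 \tag{2.7}$$

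For the third, let $0\le\eta\le1$ be a smooth cut-off function with $|\nabla^i\eta|\le CR^{-i}$, $i=1,2$. For $z\in H^2_{loc}$ and a square integrable matrix field $N$,
$$\int(eD\nabla^2z+N):\nabla^2(\eta^4z)\ge c\int\eta^4|\nabla^2z|^2-C\int_{\operatorname{supp}\eta}\big(|N|^2+R^{-4}z^2\big) \tag{2.8}$$
This follows from Young's inequality and the bounds
$$|\nabla^2(\eta^4z)-\eta^4\nabla^2z|\le C\eta^2\big(R^{-1}\eta|\nabla z|+R^{-2}|z|\big)$$
$$R^{-2}\int\eta^2|\nabla z|^2\le\varepsilon\int\eta^4|\nabla^2z|^2+C_\varepsilon R^{-4}\int_{\operatorname{supp}\eta}z^2$$
the last of which is obtained by one integration by parts.

## 3. Finiteness of the contact set

We first prove a general estimate, and then apply it to the obstacle and to the thickness.

Fix $\varphi_0\in C_0^\infty(B_{1/2})$ with $0\le\varphi_0\le1$ and $\varphi_0=1$ on $\overline B_{1/4}$. The function $\varphi_0((\cdot-k)/r)$ is the *bump* of size $r$ with centre $k$. A *family of size $r$* is a finite set of such bumps, supported in $\Omega$, with centres in a translate of $\frac r4\mathbb Z^2$. No point lies in more than 25 of their supports. We write $\varphi_{jk}$ for the bump of size $2^{-j}$ with centre $k\in2^{-j-2}\mathbb Z^2$.

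A bump is *active* if there are $x,y\in Z$ with $|x-k|\le r/4$ and $r\le|x-y|\le2r$. It then equals 1 at $x$ and 0 at $y$.

**Lemma 1.** Let $A\subset Z$, and let $n_j$ be the number of active $\varphi_{jk}$ with $\operatorname{dist}(k,A)\le2^{-j-2}$. For every $j_0\ge0$,
$$\#A\le C(1+2^{j_0}\operatorname{diam}A)^2+\sum_{j>j_0}n_j \tag{3.1}$$

**Proof.** Choose $A_{j_0}\subset A_{j_0+1}\subset\dots$, where $A_j$ is a maximal subset of $A$ with mutual distances at least $2^{-j}$. Then $\#A=\sup_j\#A_j$, and $\#A_{j_0}$ is bounded by the first term.

If $x\in A_j\setminus A_{j-1}$, maximality gives $y\in A_{j-1}$ with $2^{-j}\le|x-y|<2^{1-j}$. So $\varphi_{jk}$ is active for a lattice point $k$ nearest to $x$. Different points of $A_j$ give different $k$. ∎

**Lemma 2.** Let $\varphi$ be a bump supported in $\Omega$, let $\theta\in\{0,2\}$, and let $(\psi+t\varphi,\ e+\theta t\varphi)$ be admissible for $t$ in an interval. Denote the corresponding solutions by $u_t,w_t,Z_t,\mu_t$, and put
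$$F(t)=\langle\mu_t,\varphi\rangle\qquad b(t)=\int_{\operatorname{supp}\varphi}(1+|\nabla^2u_t|^2)$$
Then $u_t$ and $F$ are Lipschitz in $t$ on compact intervals, and globally if $\theta=0$. For almost every $t$ they are differentiable, and the derivative $\dot u_t\in V$ satisfies
$$\dot u_t=\varphi\ \text{ on }Z_t,\qquad c\|\dot u_t\|^2\le F'(t)+C\theta^2b(t) \tag{3.2}$$
The constants do not depend on $f$, $\psi$ or $\varphi$.

**Proof.** Put $z=u_s-u_t$. By (2.3),
$$\langle\mu_s-\mu_t,v\rangle=a(e+\theta s\varphi,z,v)+\theta(s-t)\Big[a(\varphi,u_t,v)-\omega\int\varphi v\Big] \tag{3.3}$$
The bracket is at most $C\sqrt{b(t)}\,\|v\|$ in absolute value. Since $w_s-w_t=z-(s-t)\varphi$, relations (2.4) and (3.3) with $v=z$ give
$$c\|z\|^2\le(s-t)\big(F(s)-F(t)\big)+C\theta^2(s-t)^2b(t)$$
Taking $v=\varphi$ in (3.3) gives
$$|F(s)-F(t)|\le C\|\varphi\|\big(\|z\|+\theta|s-t|\sqrt{b(t)}\big)$$

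The function $b$ is locally bounded by (2.5), so these two estimates prove the Lipschitz bounds. A Lipschitz curve in a Hilbert space is differentiable almost everywhere. Dividing the first estimate by $(s-t)^2$ and letting $s\to t$ yields the inequality in (3.2).

Finally, let $x\in Z_t$. The function $s\mapsto w_s(x)$ is non-negative and vanishes at $t$. Its derivative $\dot u_t(x)-\varphi(x)$ is therefore zero. ∎

Let $\rho_0$ be the probability density proportional to $\exp(-1/(1-\xi^2))$ on $(-1,1)$.

**Lemma 3.** Let $\{\varphi_k\}$ be a family of size $r$, let $G$ be the union of the supports, and let $\delta>0$. Let the random variables $\xi_k$ be independent of each other and of a random pair $(\psi',e')$. Let their common density $\rho$ be either $\rho_0$ or, if $\theta=0$, the standard normal density. Suppose that
$$\psi=\psi'+\delta\sum\xi_k\varphi_k\qquad e=e'+\theta\delta\sum\xi_k\varphi_k$$
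is admissible for all values of the $\xi_k$ in the support of $\rho$.

Then, almost surely, (3.2) holds at $t=0$ for each $\varphi_k$. The corresponding derivatives $\dot u_k$ satisfy
$$\sum_k\mathbb E\|\dot u_k\|^2\le\frac C\delta\,\mathbb E\Big[\mu(G)\max_k\Big|\frac{\rho'}\rho(\xi_k)\Big|\Big]+C\theta^2\,\mathbb E(1+\|u\|^2) \tag{3.4}$$

**Proof.** Freeze all variables except $\xi_k$. The first assertion follows from Lemma 2 and Fubini's theorem.

Regard $F_k=\langle\mu,\varphi_k\rangle\ge0$ as a function of $t=\delta\xi_k$. It is Lipschitz, so
$$\int F_k'(\delta\xi)\rho(\xi)\,d\xi=-\frac1\delta\int F_k(\delta\xi)\rho'(\xi)\,d\xi$$
Insert this into (3.2), integrate over the frozen variables and sum over $k$. It remains to use $\sum F_k\le25\mu(G)$ and $\sum b_k\le C(1+\|u\|^2)$. ∎

### Random perturbations of the obstacle or of the thickness

For $0<\alpha<2$ and $\varepsilon>0$ define
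$$Y=\varepsilon\sum_{j\ge1}2^{-\alpha j}\sum_k\xi_{jk}\varphi_{jk} \tag{3.5}$$
The inner sum is over the bumps supported in $\Omega$, and the $\xi_{jk}$ are independent with density $\rho_0$. The $C^s$ norm of the inner sum is at most $C2^{sj}$. Hence for $s<\alpha$ the series converges in $C^s(\overline\Omega)$, uniformly in the coefficients, and its values lie in a compact subset of that space. Moreover $Y=0$ on $\partial\Omega$.

**Theorem 1.** Let $S\in C(\overline\Omega)$ satisfy (H0), and let $e\in U_{ad}$, $f\in V^*$. Replace either $S$ by $S+Y$, or $e$ by $e+Y$. In the second case assume that $e+Y\in U_{ad}$ for all values of the coefficients. Then the plate is almost surely in point contact, and $\mathbb E\,\#Z<\infty$.

**Proof.** The perturbed functions $\psi$ are equicontinuous and have the same negative boundary values. So one function $v_0\in V$ lies above all of them. By (2.5), $\|u\|$ is bounded by a constant, $Z$ lies in a fixed compact subset of $\Omega$, and $\mu(\Omega)$ is bounded. In particular, for large $j$ every active $\varphi_{jk}$ occurs in (3.5).

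If $\varphi_{jk}$ is active, then by (3.2) the function $\dot u_k$ takes the values 1 and 0 at two points whose distance lies between $2^{-j}$ and $2^{1-j}$. By (2.6),
$$\|\dot u_k\|^2\ge c\,4^j/j \tag{3.6}$$

Apply Lemma 3 to the level $j$ of the series. In the first case $\theta=0$ and $\delta=\varepsilon2^{-\alpha j}$. In the second case $\theta=2$ and $\delta=\varepsilon2^{-\alpha j-1}$. For $T=1/(1-\xi^2)$ we have $|\rho_0'/\rho_0|\le2T^2$ and $\mathbb P(T>t)\le C\exp(-t)$. There are at most $C4^j$ coefficients on this level, so the maximum in (3.4) has expectation at most $Cj^2$. Consequently
$$\mathbb E\,n_j\le Cj4^{-j}\big(j^22^{\alpha j}+1\big)$$
This is summable because $\alpha<2$. Lemma 1 gives $\mathbb E\,\#Z<\infty$.

It remains to show that $Z=\operatorname{supp}\mu$. Almost surely (3.2) holds at $t=0$ for all bumps in (3.5) at once. Suppose that $x\in Z\setminus\operatorname{supp}\mu$. For large $j$ choose $\varphi_{jk}$ equal to 1 at $x$. Its support misses $\operatorname{supp}\mu$, so $F(0)=0$. Since $F\ge0$, also $F'(0)=0$. Then
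$$1=\dot u_k(x)^2\le C\|\dot u_k\|^2\le C\theta^2\int_{\operatorname{supp}\varphi_{jk}}(1+|\nabla^2u|^2)$$
The right-hand side tends to zero as $j\to\infty$, a contradiction. ∎

A Borel subset of a Banach space is *shy* if some compactly supported probability measure vanishes on all its translates. A property holds for *almost every* element, in the sense of prevalence, if it fails only on a shy set (Hunt et al., 1992).

**Corollary 1.** Fix $f\in V^*$.

1° Let $e\in U_{ad}$ and $0\le s<2$. For almost every $S\in C^s(\overline\Omega)$ satisfying (H0), the plate is in point contact.

2° Let $S\in C(\overline\Omega)$ satisfy (H0). The designs with point contact are dense in $U_{ad}$ in the Lipschitz norm.

**Proof.** For 1°, use the law of $Y$ with $s<\alpha<2$, and note that adding $Y$ does not affect (H0).

For 2°, first move $e$ slightly towards the constant $(e_{\min}+e_{\max})/2$, so that all constraints hold with a margin. Then add $Y$ with $\alpha=3/2$ and small $\varepsilon$. ∎

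### Gaussian obstacles

We turn to the usual model of a self-affine surface.

(H1) $\quad S=S_0+\sigma X$, where:

- $S_0\in C(\overline\Omega)$ satisfies (H0);
- $\sigma\in C^\infty(\overline\Omega)$ is positive in $\Omega$ and zero on $\partial\Omega$;
- $X$ is a centred stationary Gaussian field with $\mathbb E\,X(x)X(0)=\int\exp(i\zeta\cdot x)\,\mathcal C(\zeta)\,d\zeta$, and for some $\alpha\in(0,2)$
$$c\le(1+|\zeta|)^{2+2\alpha}\mathcal C(\zeta)\le C,\qquad\lim_{|\zeta|\to\infty}|\zeta|^{2+2\alpha}\mathcal C(\zeta)=1$$

For $\alpha<1$ the number $\alpha$ is the Hurst exponent. By Kolmogorov's criterion, $X$ is continuous and $m=1+\max_{\overline\Omega}|X|$ has all moments. We have $S+e_{\max}/2\le0$ within the distance $c/m$ of $\partial\Omega$. A multiple of a cut-off function therefore gives $v_0\in V$ with
$$v_0\ge S+e_{\max}/2,\qquad\|v_0\|\le Cm^3 \tag{3.7}$$

**Lemma 4.** Assume (H1) and fix $e\in U_{ad}$. Consider a family of $n$ bumps of size $r\le1$, whose supports have the union $G$ contained in a compact set $K\subset\Omega$. Almost surely, (3.2) with $\theta=0$ holds at $t=0$ for each of them. Moreover, with $C_K$ independent of $f$,
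$$\sum_k\mathbb E\|\dot u_k\|^2\le C_K\,r^{-\alpha}\big(\log(n+1)\ \mathbb E\,\mu(G)^2\big)^{1/2} \tag{3.8}$$

**Proof.** By bounded overlap,
$$\Big\|\sum t_k\varphi_k/\sigma\Big\|_{H^i(\mathbb R^2)}^2\le Cr^{2-2i}\sum t_k^2$$
for $i=0$ and $i=3$. By interpolation the same holds for $i=1+\alpha$. By duality and (H1), every finite signed measure $\nu$ satisfies
$$\sum_k\langle\nu,\varphi_k/\sigma\rangle^2\le Cr^{-2\alpha}\|\nu\|_{H^{-1-\alpha}}^2\le Cr^{-2\alpha}\,\mathbb E\langle\nu,X\rangle^2$$

Take $\delta=cr^\alpha$ with $c$ small, and independent standard normal $\xi_k$. The covariance of $X$ then dominates that of $\delta\sum\xi_k\varphi_k/\sigma$. So $X$ has the law of this sum plus an independent continuous Gaussian field. Now apply Lemma 3, the Cauchy–Schwarz inequality and $\mathbb E\max\xi_k^2\le C\log(n+1)$. ∎

**Theorem 2.** Assume (H1), and let $e\in U_{ad}$, $f\in V^*$. Then the plate is almost surely in point contact.

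**Proof.** Let $K\subset\Omega$ be compact, and take $A=Z\cap K$ in Lemma 1. By (2.5) and (3.7), the reaction on a compact neighbourhood of $K$ has a finite second moment. Hence (3.6) and (3.8) give $\mathbb E\,n_j\le Cj^{3/2}2^{-(2-\alpha)j}$ for large $j$.

Thus $Z\cap K$ is almost surely finite. Exhausting $\Omega$ and using the compactness of $Z$, we see that $Z$ is finite. The last paragraph of the proof of Theorem 1 shows that $Z=\operatorname{supp}\mu$. ∎

### Obstacles of bounded curvature

Corollary 1 cannot be extended to $s=2$. This is shown by the following version of a theorem of Frehse (1971).

**Lemma 5.** If $\psi\in C^{1,1}(\overline\Omega)$, $e\in U_{ad}$ and $f\in L_2(\Omega)$, then $\mu$ has no atoms. In particular, $Z$ is uncountable unless $\mu=0$.

**Proof.** Let $\chi\in C_0^\infty(\Omega)$ equal 1 near $Z$, and put $U=\chi u$. Since $e$ is Lipschitz, the product rule and one integration by parts give
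$$a(e,U,v)=\langle\mu+g,v\rangle\qquad\text{with } g\in H^{-1}(\Omega)$$

For a small vector $h$ put $U_h=U(\cdot+h)-U$ and $v=2U-U(\cdot+h)-U(\cdot-h)$. On $Z$ we have $v\le2\psi-\psi(\cdot+h)-\psi(\cdot-h)\le C|h|^2$. Also $\|\nabla v\|_{L_2}\le|h|\,\|U_h\|$. Moving one difference from $v$ to the other factor gives
$$c\|U_h\|^2-C|h|\,\|U_h\|\le a(e,U,v)\le C|h|^2+C|h|\,\|U_h\|$$
Hence $U\in H^3$ and $\mu\in H^{-1}$. Points of the plane have zero $H^1$-capacity, so $\mu$ has no atoms. ∎

## 4. Large loads. The number of contact points

In this section we assume (H1), $e\in U_{ad}$, and

(H2) $\quad f=-Pp$, where $p\in C(\overline\Omega)$ is positive, and $\psi_0=S_0+e/2\in C^s(\overline\Omega)$ for some $s\in(\alpha,2]$.

A free span of length $\ell$ sags by about $P\ell^4$, while the surface varies by about $\ell^\alpha$ over that length. This suggests the scale
$$\ell=P^{-1/(4-\alpha)}$$

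Let $\Pi g$ denote $g$ minus its affine interpolant at $(0,0)$, $(1,0)$, $(0,1)$. For $x\in\Omega$ define
$$\tilde\psi=\ell^{-\alpha}\Pi[\psi(x+\ell\,\cdot)]\qquad\tilde w=\ell^{-\alpha}w(x+\ell\,\cdot)\qquad\tilde u=\tilde\psi+\tilde w \tag{4.1}$$
and $\tilde Z=(Z-x)/\ell$, $\tilde\mu(A)=\ell^{2-\alpha}\mu(x+\ell A)$. Then
$$\operatorname{div}\operatorname{div}(\tilde eD\nabla^2\tilde u)=\tilde\mu-\tilde p \tag{4.2}$$
where $\tilde e=e(x+\ell\,\cdot)$ and $\tilde p=(p-\omega e/P)(x+\ell\,\cdot)$. For large $P$ these coefficients lie between positive constants, and they converge locally uniformly to $e(x)$ and $p(x)$.

The rescaled domains exhaust the plane. After a continuous extension, we regard $\tilde\psi$ and $\tilde u$ as elements of $C(\mathbb R^2)$ with locally uniform convergence.

### Local estimates

Fix a compact set $K\subset\Omega$ and put $L=\operatorname{dist}(K,\partial\Omega)/(3\ell)$. A random variable depending on $x$ and $P$ is called *moderate* if each of its moments is bounded uniformly in $x\in K$ and in large $P$.

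Let $E_\zeta(y)=\exp(i\zeta\cdot y)$, and let $X_*$ be the centred Gaussian field with
$$\mathbb E\,X_*(y)X_*(y')=\int\Pi E_\zeta(y)\,\overline{\Pi E_\zeta(y')}\,|\zeta|^{-2-2\alpha}d\zeta \tag{4.3}$$
Modulo affine functions, the fields $X_*(\cdot+y)$ and $\lambda^{-\alpha}X_*(\lambda\,\cdot)$, $\lambda>0$, have the same law as $X_*$.

**Lemma 6.** For each $R$, the variable $\sup_{B_R}|\tilde\psi|$ is moderate. As $P\to\infty$, $\tilde\psi$ converges in law to $\sigma(x)X_*$. For two different points $x$ the convergence is joint, with independent limits.

**Proof.** Choose $\tau$ with $\max(0,\alpha-1)<\tau<\min(1,\alpha)$. For $y,y'\in B_R$,
$$|\Pi E_\zeta(y)-\Pi E_\zeta(y')|\le C_R\min(|\zeta|^2,|\zeta|^\tau)\,|y-y'|^\tau$$
The square of this minimum is integrable against $|\zeta|^{-2-2\alpha}$.

The covariance of $\ell^{-\alpha}\Pi[X(x+\ell\,\cdot)]$ is given by (4.3) with the weight $\ell^{-2-2\alpha}\mathcal C(\zeta/\ell)$. This weight is at most $C|\zeta|^{-2-2\alpha}$ and tends to $|\zeta|^{-2-2\alpha}$. Kolmogorov's criterion gives moment bounds and tightness, and dominated convergence identifies the limit as $X_*$. The cross-covariance for $x\ne x'$ contains the factor $\exp(i\zeta\cdot(x-x')/\ell)$, so it tends to zero by the Riemann–Lebesgue lemma.

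Finally, up to an additive constant,
$$\psi-\sigma(x)X=\psi_0+X(x)\sigma+(\sigma-\sigma(x))(X-X(x))$$
Substitute $x+\ell y$ and apply $\Pi$. The suprema over $B_R$ of the three terms are of the orders $\ell^s$, $\ell^2$ and $\ell^{1+\tau}$ in every moment. For the last term we use $\mathbb E|X(x)-X(x')|^2\le C|x-x'|^{2\tau}$ and Kolmogorov's criterion again. All three orders are $o(\ell^\alpha)$. ∎

**Lemma 7.** There is a moderate $\Lambda\ge1$ such that
$$\int_{B_R}\big(|\nabla^2\tilde u|^2+\tilde w\big)\le\Lambda R^{9/4}\qquad1\le R\le L^{1/3} \tag{4.4}$$
$$\int_{B_1}\tilde w^2+\tilde\mu(B_3)\le C\Lambda^2 \tag{4.5}$$
Moreover, there is a constant $C_0\ge1$ with the following property. If $R=C_0\Lambda$ and $9R\le L^{1/3}$, then every disc $B_R(y)\subset B_{9R}$ meets $\tilde Z$.

**Proof.** 1° *A smooth majorant.* Let $\{\chi(\cdot-n)\}_{n\in\mathbb Z^2}$ be a partition of unity with $0\le\chi\in C_0^\infty(B_1)$. For $|n|\le L+1$, let $l_n$ be the affine interpolant of $\tilde\psi$ at $n$, $n+(1,0)$, $n+(0,1)$. Put
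$$m_n=\sup_{B_2(n)}|\tilde\psi-l_n|\qquad\bar v=\sum_n\chi(\cdot-n)(l_n+m_n)$$
Lemma 6, applied on a larger compact set, shows that the $m_n$ are moderate, uniformly in $n$.

If $n$ and $n'$ are within distance 1 of $y$, then $|l_n-l_{n'}|\le m_n+m_{n'}$ on $B_1(y)$. Hence on $B_L$ we have $\bar v\ge\tilde\psi$ and
$$(\bar v-\tilde\psi)(y)+|\nabla^2\bar v(y)|\le C\sum_{|n-y|<1}m_n$$
By Minkowski's inequality, $\Lambda_0=\sum_n(1+|n|)^{-9/4}(1+m_n^2)$ is moderate. For $1\le R\le L$,
$$\int_{B_R}\big(|\nabla^2\bar v|^2+(\bar v-\tilde\psi)+(\bar v-\tilde\psi)^2\big)\le C\Lambda_0R^{9/4}$$

2° *An inequality between two radii.* Put $z=\tilde u-\bar v$ and $\Phi(R)=\int_{B_R}(|\nabla^2z|^2+|z|)$. Let $1\le R\le L/2$, and let $\eta$ be a cut-off function for $B_R$ in $B_{2R}$.

On $\tilde Z$ we have $z\le0$, so $\langle\tilde\mu,\eta^4z\rangle\le0$. Also $|z|\le z+2(\bar v-\tilde\psi)$. Test (4.2) with $\eta^4z$ and apply (2.8) with $N=\tilde eD\nabla^2\bar v$, and then (2.7). This gives
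$$\Phi(R)\le C'\Lambda_0R^{9/4}+C'\Phi(2R)\Big[\Big(\frac{\Phi(2R)}{R^6}\Big)^{2/3}+\frac{\Phi(2R)}{R^6}\Big] \tag{4.6}$$

3° *Iteration.* Inserting $v_0$ from (3.7) into (2.2) gives $\|u\|^2+P\int_\Omega w\le CPm^6$. In the new variables this reads
$$\int(|\nabla^2\tilde u|^2+\tilde w)\le Cm^6\ell^{-2-\alpha}$$
Hence $\Phi(L)\le AL^4$ for a moderate $A\ge1+2C'\Lambda_0$.

Let $R_0=C''A^{1/2}$ with a large constant $C''$. We claim that
$$\Phi(R)\le A(R^{9/4}+R^5/L)\qquad\text{for }R=2^{-i}L\ge R_0,\quad i=0,1,\dots$$
This is true for $R=L$. If it holds for $2R$, then
$$\Phi(2R)\le32A(R^{9/4}+R^5/L)\le64AR^4$$
For $R\ge R_0$ the bracket in (4.6) is therefore at most $1/(64C')$, and the claim follows for $R$.

Now let $1\le R\le L^{1/3}$, so that $R^5/L\le R^2$. If $R_0\le L$, apply the claim at the smallest admissible radius that is at least $\max(R,R_0)$. If $R_0>L$, use $\Phi(R)\le AL^4$. In both cases $\Phi(R)\le CA(R^{9/4}+R_0^5)$.

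This proves (4.4) with $\Lambda=CA^{7/2}$. Together with (2.7) it also bounds the first term in (4.5).

4° *The reaction.* Let $B_R(y)\subset B_{9R}$, where $R\ge1$ and $9R\le L^{1/3}$. Let $\eta$ be a cut-off function for $B_{R/2}(y)$ in $B_R(y)$. Since $\|\nabla^2\eta\|_{L_2}\le C/R$, relations (4.2) and (4.4) give
$$\Big|\langle\tilde\mu,\eta\rangle-\int\tilde p\,\eta\Big|\le C\Lambda^{1/2}R^{1/8} \tag{4.7}$$
The choice $y=0$, $R=6$ completes (4.5). For $R=C_0\Lambda$ with $C_0$ large, $\int\tilde p\eta\ge cR^2$ exceeds the right-hand side, so $\tilde\mu(B_R(y))>0$. ∎

**Lemma 8.** In the rescaled variables, let $\tilde n_j$ be the number of bumps $\varphi_{jk}$ with $|k|\le2$ that are active for $\tilde Z$. Uniformly in $x\in K$ and in large $P$,
$$\mathbb E\,\tilde n_j\le Cj^{3/2}2^{-(2-\alpha)j}\qquad j\ge1 \tag{4.8}$$
Consequently, the variables $\#(\tilde Z\cap\overline B_1)$ are uniformly integrable. Also, the probability that two points of $\tilde Z\cap\overline B_1$ are closer than $\delta$ tends to zero as $\delta\to0$, uniformly in $x$ and $P$.

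**Proof.** In the original variables these bumps form a family of size $2^{-j}\ell$ in $B_{3\ell}(x)$. By (3.8) and (4.5),
$$\sum_k\mathbb E\|\dot u_k\|^2\le C(2^{-j}\ell)^{-\alpha}j^{1/2}\ell^{\alpha-2}=C\ell^{-2}2^{\alpha j}j^{1/2}$$

We claim that every active bump satisfies
$$\|\dot u_k\|^2\ge\frac{c\,\ell^{-2}4^j}{j+\log\Lambda}$$
Put $R=C_0\Lambda$. If $9R\le L^{1/3}$, each of the three discs described after (2.6) contains a point of $\tilde Z$. These points lie outside $B_3$, so the rescaled $\dot u_k$ vanishes there by (3.2). The second case of (2.6) gives the claim. If $9R>L^{1/3}$, then $1/\ell\le C\Lambda^3$, and the first case of (2.6) gives it.

It follows that $\mathbb E[\tilde n_j;\ \Lambda\le2^j]\le Cj^{3/2}2^{-(2-\alpha)j}$. On the complementary event we use $\tilde n_j\le C4^j$ and $\mathbb P(\Lambda>2^j)\le C16^{-j}$. This proves (4.8).

Uniform integrability follows from (3.1) with large $j_0$. Two points closer than $\delta\le1$ activate a bump with $2^{-j}<\delta$, which gives the last assertion. ∎

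### Convergence results

**Definition 2.** Let $\Psi\in C(\mathbb R^2)$ and $e_0,p_0>0$. A function $U\in H^2_{loc}(\mathbb R^2)$ is a *tempered solution* if

- $W=U-\Psi\ge0$;
- $M=\operatorname{div}\operatorname{div}(e_0D\nabla^2U)+p_0$ is a non-negative measure carried by $\{W=0\}$;
- $\sup_{R\ge1}R^{-9/4}\int_{B_R}(|\nabla^2U|^2+W)<\infty$.

Adding an affine function to both $\Psi$ and $U$ changes none of $W$, $\nabla^2U$, $M$.

**Lemma 9.** There is at most one tempered solution, and its reaction $M$ is not zero.

**Proof.** The computation (4.7) with large $R$ shows that $M\ne0$. In particular $\min W=0$.

Let $z=U_1-U_2=W_1-W_2$ be the difference of two solutions. As in (2.4), $\langle M_1-M_2,\eta^4z\rangle\le0$. By (2.8) and (2.7),
$$\int_{B_R}|\nabla^2z|^2\le CR^{-4}\int_{B_{2R}}z^2\le CR^{-4}\big(R^{15/4}+R^{5/2}\big)\to0$$
So $z$ is affine. It is constant because $\int_{B_R}|z|=O(R^{9/4})$, and it is zero because $\min W_1=\min W_2$. ∎

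Let $q$ be a positive definite quadratic form on symmetric matrices. Fix a continuous function $h\ge0$, compactly supported in $B_1$, with $\int h=1$. Put
$$T_P(x)=\Big(\sum_{y\in\tilde Z}h(y),\ \int h\tilde w,\ \int h\,q(\nabla^2\tilde u)\Big) \tag{4.9}$$

**Lemma 10.** Let $\Psi=\sigma(x)X_*$, $e_0=e(x)$ and $p_0=p(x)$. Almost surely a tempered solution exists, and its contact set is locally finite and equal to $\operatorname{supp}M$.

As $P\to\infty$, $T_P(x)$ converges in law to the expression (4.9) formed with this solution. For two different points $x$ the convergence is joint, with independent limits.

**Proof.** 1° *Compactness.* By Lemmas 6 and 7 and the compact embedding $H^2(B_R)\subset C(\overline B_R)$, the triples $(\tilde\psi,\tilde u,\Lambda)$ are tight. Take any sequence $P\to\infty$. After passing to a subsequence and using Skorokhod's representation, we may assume almost sure convergence, with $\tilde\psi\to\Psi$ and $\tilde u\to U$.

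By (4.4), $\tilde u\to U$ weakly in $H^2_{loc}$, and $U$ satisfies the growth condition. By (4.2), $\tilde\mu\to M$ in distributions. The measures are non-negative, so the convergence is vague. The relation $\tilde w\tilde\mu=0$ therefore passes to the limit, and $U$ is a tempered solution.

The convergence is strong in $H^2_{loc}$. Indeed, for $z=\tilde u-U$ and a fixed cut-off function $\eta$,
$$\int\tilde eD\nabla^2z:\nabla^2(\eta^4z)=\langle\tilde\mu-\tilde p,\eta^4z\rangle-\int\tilde eD\nabla^2U:\nabla^2(\eta^4z)\to0$$
and (2.8) applies. So the second and third components of (4.9) converge.

2° *Identification of the limit.* Consider the obstacles that have a tempered solution with growth constant at most $n$. The same compactness argument and Lemma 9 show that they form a closed set, on which $U$ depends continuously on $\Psi$. Hence $U$ is a Borel function of $\Psi$.

The limit law is therefore the same for all subsequences. Applying the argument at two points at once, we obtain independent limits by Lemma 6.

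3° *Every contact carries a force.* Fix a bump $\varphi=\varphi_{jk}$. Let $\mathcal N$ be the Borel set of obstacles whose solution has $\langle M,\varphi\rangle=0$, although $W$ vanishes somewhere on $\{\varphi=1\}$.

If $\Psi\in\mathcal N$ and $t>0$, the same $U$ is the tempered solution for $\Psi-t\varphi$, and it has no contact on $\{\varphi=1\}$. So $\mathcal N$ meets each line of direction $\Pi\varphi$ at most once. This direction belongs to the Cameron–Martin space of $X_*$, since $\int|\hat\varphi|^2|\zeta|^{2+2\alpha}d\zeta<\infty$. The conditional laws on these lines thus have densities, and $\mathcal N$ is a null set.

Taking all $j$ and $k$, we conclude that $\{W=0\}=\operatorname{supp}M$ almost surely.

4° *Counting.* Every limit of points of $\tilde Z$ belongs to $\{W=0\}$, and every point of $\operatorname{supp}M$ is such a limit. By 3°, Lemma 8 and Fatou's lemma, the number of zeros of $W$ in $B_1$ has a finite expectation. The field $W$ is stationary, by Lemma 9 and the invariance of $X_*$. So its zero set is locally finite.

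Surround the zeros of $W$ in $\operatorname{supp}h$ by small disjoint discs in $B_1$, of diameter less than $\delta$. For large $P$ these discs cover $\tilde Z\cap\operatorname{supp}h$, and each contains a point of $\tilde Z$. Each contains exactly one, unless two points of $\tilde Z\cap\overline B_1$ are closer than $\delta$. By Lemma 8 that event has uniformly small probability for small $\delta$. Hence the first component of (4.9) converges in probability. ∎

Let $U_*$, $W_*$ be the solution and the gap for $\Psi=X_*$ and $e_0=p_0=1$. Define
$$c_1=\mathbb E\sum_{W_*(y)=0}h(y)\qquad c_2=\mathbb E\int hW_*\qquad c_3=\mathbb E\int h\,q(\nabla^2U_*)$$
By stationarity these numbers do not depend on $h$. They depend only on $\alpha$ and $D$, and $c_3$ also on $q$. They are finite by Lemmas 7 and 8. They are positive because $M$ is a non-zero measure with locally finite support $\{W_*=0\}$, which excludes both $W_*=0$ and $\nabla^2U_*=0$.

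**Theorem 3.** Assume (H1), (H2) and $e\in U_{ad}$. Put $\ell=P^{-1/(4-\alpha)}$ and $\lambda=(e\sigma/p)^{1/(4-\alpha)}$. For every continuous $g$ with compact support in $\Omega$, the following limits hold in $L_1(\mathbb P)$ as $P\to\infty$:
$$\begin{aligned}
\ell^{2}\sum_{x\in Z}g(x)&\to c_1\int_\Omega g\,\lambda^{-2}\,dx\\
\ell^{-\alpha}\int_\Omega g\,(u-\psi)\,dx&\to c_2\int_\Omega g\,\sigma\lambda^{\alpha}\,dx\\
\ell^{4-2\alpha}\int_\Omega g\,q(\nabla^2u)\,dx&\to c_3\int_\Omega g\,\sigma^2\lambda^{2\alpha-4}\,dx
\end{aligned} \tag{4.10}$$

**Proof.** Fix $x$ and evaluate $e,p,\sigma,\lambda$ there. Since $e\sigma\lambda^{\alpha-4}=p$, the function $\sigma\lambda^\alpha U_*(\cdot/\lambda)$ is the tempered solution with parameters $e,p$ for the obstacle $\sigma\lambda^\alpha X_*(\cdot/\lambda)$. Modulo affine functions this obstacle has the law of $\sigma X_*$. Hence the limit of $T_P(x)$ in Lemma 10 has the mean
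$$\big(c_1\lambda^{-2},\ c_2\sigma\lambda^\alpha,\ c_3\sigma^2\lambda^{2\alpha-4}\big)$$

Let $t_P(x)$ be one component of $T_P(x)$, and let $t(x)$ be its limit in law. For fixed $n$, Lemma 10 shows that the mean of $\min(t_P(x),n)$ converges, and that the covariance of its values at two different points tends to zero. By dominated convergence,
$$\int g\min(t_P,n)\,dx\to\int g\,\mathbb E\min(t,n)\,dx\qquad\text{in }L_2(\mathbb P)$$
By Lemmas 7 and 8, the $t_P(x)$ are uniformly integrable for $x$ in compact sets. Letting $n\to\infty$ gives
$$\int g\,t_P\,dx\to\int g\,\mathbb E\,t\,dx\qquad\text{in }L_1(\mathbb P)$$

Write the corresponding left-hand side of (4.10) as $\int g\,d\nu_P$, where $\nu_P\ge0$. Then
$$t_P(x)=\ell^{-2}\int h\Big(\frac{x'-x}\ell\Big)\,d\nu_P(x')$$
so $\int g\,t_P\,dx=\int g_\ell\,d\nu_P$, where $g_\ell$ is a mollification of $g$. This identity also shows that $\mathbb E\,\nu_P(K)$ is bounded for every compact $K\subset\Omega$. Since $g_\ell\to g$ uniformly, with supports in a fixed compact set, (4.10) follows. ∎

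The measures $\nu_P$ are non-negative. Hence (4.10) also holds when $g$ is the indicator of an open set $G\Subset\Omega$ whose boundary has zero area.

## 5. Weight minimization on a rough obstacle

The stresses in the faces are linear functions of $\nabla^2u$. A strength criterion of Norris type is therefore a positive definite form $q(\nabla^2u)$, and we bound its integrals over subdomains. Lovíšek (2002) writes such bounds through the bending moments, which introduces an additional factor depending on $e$. We use the face stresses themselves. If the faces are denser than the core, the weight is an increasing affine function of $\int e$.

Let $\Omega_1,\dots,\Omega_n\Subset\Omega$ be open sets with boundaries of zero area, and let $\beta=(4-2\alpha)/(4-\alpha)$. Define
$$\Sigma_{i,P}(e)=P^{-\beta}\int_{\Omega_i}q(\nabla^2u(e))\,dx\qquad\Sigma_i(e)=c_3\int_{\Omega_i}\sigma^{2-\beta}\Big(\frac pe\Big)^\beta dx$$
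For given bounds $t_i>0$ consider the problems

$(\mathcal P_P)\qquad$ minimize $\int_\Omega e\,dx$ over $e\in U_{ad}$ with $\Sigma_{i,P}(e)\le t_i$, $i=1,\dots,n$;

$(\mathcal P_\infty)\qquad$ minimize $\int_\Omega e\,dx$ over $e\in U_{ad}$ with $\Sigma_i(e)\le t_i$, $i=1,\dots,n$.

In the first problem the design may be adapted to the particular surface. The second is deterministic and convex, and it contains no state problem.

**Theorem 4.** Assume (H1) with $\alpha<1$ and Lipschitz $S_0$. Let $f=-Pp$, where $p\in C(\overline\Omega)$ is positive. Then
$$\mathbb E\sup_{e\in U_{ad}}|\Sigma_{i,P}(e)-\Sigma_i(e)|\to0\qquad\text{as }P\to\infty \tag{5.1}$$

Suppose also that $\Sigma_i(e_{\max})<t_i$ for all $i$, and let $\delta>0$. With probability tending to one, $(\mathcal P_P)$ is solvable and each of its solutions lies within $\delta$, in $C(\overline\Omega)$, of a solution of $(\mathcal P_\infty)$.

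**Proof.** Condition (H2) holds for every $e\in U_{ad}$, and $P^{-\beta}=\ell^{4-2\alpha}$. So Theorem 3 gives the convergence for each fixed design.

The contribution of $e$ to the numbers $m_n$ in the proof of Lemma 7 is at most $C\ell^{1-\alpha}$, and $v_0$ does not depend on $e$. Hence one $\Lambda$ serves all designs. Let $\eta\in C_0^\infty(\Omega)$, $0\le\eta\le1$, equal 1 on all $\Omega_i$, and put $K=\operatorname{supp}\eta$. Averaging (4.4) and (4.5) over $x$ in a neighbourhood of $K$ gives $\Gamma\ge1$ with $\mathbb E\,\Gamma\le C$ such that, for all designs,
$$\ell^{4-2\alpha}\int_K|\nabla^2u|^2+\ell^{-2\alpha}\int_Kw^2+P^{-1}\mu(K)\le\Gamma \tag{5.2}$$

Take two designs $e,e'$ with $|e-e'|\le\varepsilon\le1$. Let $d=(e-e')/2$, and let $d_\ell$ be its mollification on the scale $\ell$. On $K$ we have $|d-d_\ell|\le C\ell$ and $|\nabla^2d_\ell|\le C/\ell$. Put
$$z=u-u'-d_\ell=w-w'+d-d_\ell$$
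By (2.4) and (5.2),
$$\langle\mu-\mu',\eta^4z\rangle\le C\ell P\,\Gamma\qquad\int_Kz^2\le C\Gamma$$

Subtract the two identities (2.3), tested with $\eta^4z$. Then apply (2.8) with $N=eD\nabla^2d_\ell+(e-e')D\nabla^2u'$. We obtain
$$\int\eta^4|\nabla^2z|^2\le C\Gamma\big(\ell P+\ell^{-2}+\varepsilon^2\ell^{2\alpha-4}\big)$$
Since $P=\ell^{\alpha-4}$, this implies
$$\ell^{4-2\alpha}\int_{\Omega_i}|\nabla^2(u-u')|^2\le C\Gamma\big(\ell^{1-\alpha}+\varepsilon^2\big)$$
By (5.2) and the Cauchy–Schwarz inequality,
$$|\Sigma_{i,P}(e)-\Sigma_{i,P}(e')|\le C\Gamma\big(\ell^{(1-\alpha)/2}+\varepsilon\big)$$
The set $U_{ad}$ is compact in $C(\overline\Omega)$, and $\Sigma_i$ is continuous on it. Use a finite $\varepsilon$-net, let $P\to\infty$, and then let $\varepsilon\to0$. This proves (5.1).

The rest of the argument is deterministic. Consider any sequence of loads and surfaces along which the suprema in (5.1) tend to zero. Eventually the constant $e_{\max}$ is feasible, and a minimizer exists by compactness and the continuity of $e\mapsto u(e)$. Every limit point $\bar e$ of such minimizers is feasible for $(\mathcal P_\infty)$.

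Let $e_*$ solve $(\mathcal P_\infty)$. By convexity, $(1-\varepsilon)e_*+\varepsilon e_{\max}$ satisfies the limit constraints strictly for $0<\varepsilon<1$. It is therefore eventually feasible for $(\mathcal P_P)$. Comparing weights and letting $\varepsilon\to0$ gives $\int\bar e\le\int e_*$, so $\bar e$ solves $(\mathcal P_\infty)$.

Thus the stated conclusion holds whenever the suprema in (5.1) are below a threshold depending on $\delta$. By (5.1), this happens with probability tending to one. ∎

For one subdomain, and with the bounds defining $U_{ad}$ disregarded, Hölder's inequality solves the limit problem explicitly. On that subdomain the lightest design is proportional to $(\sigma^4p^{4-2\alpha})^{1/(8-3\alpha)}$.
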